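# The Pairwise Regret Frontier for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner may have preferences between many pairs of actions, rather than a single favourite. We give each ordered pair $(j,i)$ its own budget for the regret incurred by playing $j$ instead of $i$, and determine which matrices of budgets can be met in the worst case. The answer is an inequality on the cycles of the matrix. It holds in both the stochastic and adversarial settings and is tight, logarithms included, up to factors polynomial in the number of actions $K$.

For rankings we obtain more. Keeping the regret to every higher-ranked action below a small budget $b$ over $n$ rounds costs $\Theta(\frac nb\log\frac n{b^2})$ in the opposite direction, uniformly over $K\ge3$, when rewards are stochastic. Against an adversary it costs $\Omega(K)$ times as much.

## 1 Introduction

In a multi-armed bandit a learner repeatedly selects one of $K$ actions and sees only the reward of that action. Its regret with respect to action $i$ is what it would have gained by always selecting $i$. Lattimore (2015) asked which vectors of worst-case regrets are possible. For stochastic rewards he showed that, up to constant factors and an additive $K$, they are the vectors satisfying $b_i\ge\min\{n,\sum_{j\ne i}n/b_j\}$. In particular, only one action can have regret much below $\sqrt n$.

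The regret with respect to $i$ is a sum over the actions $j$ that were played in its place, and these mistakes need not be equally serious. Suppose a clinic can prescribe rest, medication or surgery. It wants to lose very little by medicating when rest is better, and very little by operating when medication is better. No vector on Lattimore's frontier guarantees both, since that would require two favourites. We therefore ask for the frontier of the individual summands. *Which systems of pairwise preferences can a bandit respect, and at what price?*

Unequal guarantees were first studied with full information (Hutter and Poland, 2005; Koolen, 2013). Bandit work since Lattimore's has treated conservative constraints (Wu et al., 2016), comparators of small norm (van der Hoeven et al., 2020) and a favoured mixture of actions (Müller et al., 2025; Hu et al., 2026). In all of these the guarantee depends only on the comparator.

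The largest of the summands is the internal regret (Foster and Vohra, 1999; Hart and Mas-Colell, 2000), for which Stoltz (2005) and Blum and Mansour (2007) give bandit bounds that treat all pairs alike. The closest non-uniform results are those of Lu et al. (2025) and Hait et al. (2025), whose bounds depend on the rule used to swap actions. They assume full information, and their bounds are never below order $\sqrt n$. We know of no earlier study of the pairwise frontier.

In round $t$ the learner plays $I_t$ and observes $g_{I_t,t}$, where $g_t\in[0,1]^K$. In the *stochastic* setting the vectors $g_t$ are i.i.d. with mean $\mu$. In the *adversarial* setting $g_t$ may depend arbitrarily on earlier rounds. For a strategy $\pi$ and $j\neq i$, let

$$R^\pi_{ji}=\sup\ \mathbb E\sum_{t=1}^n \mathbb 1\{I_t=j\}\,(g_{i,t}-g_{j,t}),$$

where the supremum is over stochastic environments. Let $\bar R^\pi_{ji}$ be the supremum over adversaries, so that $0\le R^\pi\le\bar R^\pi$.

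Regard $(j,i)$ as a directed edge. A *cycle* is a simple directed cycle of length at least two. For a matrix of budgets $B$ and a cycle $C$, write $B_C=\max_{e\in C}B_e$. Call $C$ *affordable* if

$$B_f\,B_C\ \ge\ n\left(1+\log\frac{B_C}{B_e}\right)\qquad\text{whenever edge $f$ directly follows edge $e$ on $C$.}\tag{1}$$

Let $\mathcal M$ be the set of matrices with entries at least $1$ for which some nonempty set $S$ of actions has two properties:

- every edge leaving $S$ has budget at least $n$;
- every cycle $C$ inside $S$ with $B_C<n$ is affordable.

When all budgets are below $n$, this says simply that every cycle is affordable.

> **Theorem**
>
> **Lower bound:** every strategy $\pi$ satisfies $48K^2(R^\pi+1)\in\mathcal M$.
>
> **Upper bound:** for every $B\in\mathcal M$ some strategy $\pi$ satisfies $\bar R^\pi\le 13K^4B$.

The lower bound uses only i.i.d. Bernoulli rewards, while the upper bound holds against adaptive adversaries. So for fixed $K$ the set $\mathcal M$ describes both frontiers up to constant factors.

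We do not claim that the powers of $K$ are optimal. Some power is unavoidable, because the two frontiers move apart as $K$ grows. For stochastic rewards a second algorithm replaces the factor $K^4$ by a logarithm, and is optimal for rankings up to universal constants.

## 2 Preliminaries

Inequalities between matrices are entrywise, and $\log_+x=\max\{0,\log x\}$. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal. Let $T_j(t)$ count the plays of $j$ in the first $t$ rounds. In a stochastic environment the regret on edge $(j,i)$ is $(\mu_i-\mu_j)\mathbb ET_j(n)$.

A *component* of a directed graph means a strongly connected component. It is *terminal* if no edge of the graph leaves it. Every vertex can reach a terminal component.

We use two standard tools, justified in Appendices B and C.

**Lemma 1.** *Consider two environments with independent Bernoulli rewards, whose means may vary with time. Suppose they agree, except that during one block of $m$ rounds action $i$ has mean $1/2$ in the first and $1/2+\varepsilon$ in the second, where $0<\varepsilon\le1/4$. Let $N_a$ and $N'_a$ be the expected numbers of plays of $a$ during this block in the two environments. If $N_j>0$, then*

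$$3\varepsilon^2N_i\ \ge\ \frac{N_j}{m}\left(\log\frac{N_j}{N'_j}-1\right).$$

In the stochastic setting we may generate an independent sequence of rewards for each action in advance. Let $\hat\mu_{i,m}$ be the average of the first $m$ rewards of action $i$, and set

$$U_{i,m}=\hat\mu_{i,m}+\sqrt{\tfrac4m\log_+\tfrac nm}.$$

Indices of this form go back to Lai (1987).

**Lemma 2.** *Let $Z_i=\max_{1\le m\le n}(\mu_i-U_{i,m})$ and $\nu_j(x)=\sum_{m=1}^n\mathbb P\{U_{j,m}\ge\mu_j+x\}$. For all $x>0$,*

$$\mathbb P\{Z_i\ge x\}\le\frac{20}{nx^2}\qquad\text{and}\qquad\nu_j(x)\le\frac{24\,(1+\log_+(nx^2))}{x^2}.$$

## 3 Understanding the Frontier

Since $x\ge1+\log x$, a two-cycle is affordable exactly when $B_{ij}B_{ji}\ge n$. This is Lattimore's trade-off for two actions.

More generally, take a vector $(b_i)$ satisfying his inequalities, with entries in $[1,n)$, and put $B_{ji}=b_i$. Consecutive edges then have $B_eB_f\ge n$, which implies (1) for the same reason. Summing the upper bound over $j$ gives adversarial regret $O(K^5b_i)$ with respect to each $i$. So the logarithm in his adversarial bound is unnecessary for fixed $K$.

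Longer cycles impose new constraints. Dropping the logarithm from (1) leaves

$$B_e\,B_C\ge n\qquad\text{for every cycle $C$ and every $e\in C$.}\tag{2}$$

Say that $i$ is *preferred* to $j$ if $B_{ji}<\sqrt n$. By (2), preferences must be acyclic. In fact they must be explained by a single numerical handicap for each action. Let $H(x)=(x+\sqrt{x^2+4n})/2$, which is close to $x$ for $x\gg\sqrt n$ and to $n/|x|$ for $x\ll-\sqrt n$.

**Proposition 3.** *If $B$ satisfies (2), then there is $\beta\in\mathbb R^K$ with $H(\beta_i-\beta_j)\le\sqrt K B_{ji}$ for all $j\ne i$. Conversely, for every $\beta$ the matrix with entries $\sqrt K H(\beta_i-\beta_j)$ satisfies (2).*

*Proof.* The function $H$ is the inverse of $y\mapsto y-n/y$ on $(0,\infty)$. Put $B'=\sqrt KB$ and give edge $e$ the length $B'_e-n/B'_e$. By (2),

$$\sum_{e\in C}n/B'_e\le\sqrt KB_C\le\sum_{e\in C}B'_e,$$

so no cycle has negative length. Take $\beta_i$ to be the shortest distance from action $1$ to action $i$.

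Conversely, if $A_{ji}=H(\beta_i-\beta_j)$, then $\sum_{e\in C}(A_e-n/A_e)=0$. Hence $n/A_e\le KA_C$ for each $e\in C$. ∎

The logarithm in (1) first matters with three actions. For large $n$ the matrix

$$B=\begin{pmatrix}\cdot&n^{2/3}&n^{2/3}\log n\\ n^{1/3}&\cdot&n^{2/3}\\ n^{1/3}&n^{1/3}&\cdot\end{pmatrix}$$

lies in $\mathcal M$, and the cycle $3\to2\to1\to3$ shows that the logarithm cannot be removed. Before committing to action $3$, the learner must be very sure that action $2$ is no better. But it can afford few samples of action $2$ if action $1$ is better than $2$.

The natural extension of this example is a complete ranking. Let $P(b)$ be the infimum of $\max_{j<i}R^\pi_{ji}$ over strategies with $R^\pi_{ji}\le b$ for all $j>i$. Define $\bar P(b)$ in the same way using $\bar R^\pi$.

**Theorem 4.** *There is a universal $c>0$ such that, for $K\ge3$ and $1\le b\le c\sqrt n/K$,*

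$$P(b)=\Theta\left(\min\left\{n,\ \frac nb\log\frac n{b^2}\right\}\right)\qquad\text{and}\qquad\bar P(b)=\Omega\left(\min\left\{n,\ \frac{nK}b\log\frac n{b^2}\right\}\right).$$

The lower bounds are proved in Section 4 and the upper bound in Section 5. With two actions the price is of order $n/b$. So for stochastic rewards the third action in a ranking costs a logarithm, and further actions are free.

### Assumptions

A budget of $n$ is no constraint at all. If every edge leaving $S$ has such a budget, then the learner may ignore the actions outside $S$. This is the only reason that $S$ appears in the definition of $\mathcal M$.

Bounded rewards allow the two settings to be treated together. The stochastic results also hold, with different constants, for unit Gaussian noise and means in $[0,1]$. Lemmas 1 and 2 are unchanged. Algorithm 1 can be fed the rewards $\mathbb 1\{g_{I_t,t}>0\}$, which preserves the order of the means and shrinks each gap by a factor of at most $5$.

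## 4 Lower Bounds

**Theorem 5.** *Every strategy $\pi$ satisfies $48K^2(R^\pi+1)\in\mathcal M$.*

*Proof.* Let $r=R^\pi+1$ and $B=48K^2r$, and suppose $B\notin\mathcal M$. Let $G$ be the graph of edges with $B_e<n$. Every terminal component of $G$ contains an unaffordable cycle of $G$, since otherwise it could serve as $S$. Choose one such cycle in each. These cycles are disjoint, so there are at most $K/2$ of them.

Label a chosen cycle $C$ as $v_1\to\dots\to v_\ell\to v_1$, so that (1) fails for $e=(v_\ell,v_1)$ and $f=(v_1,v_2)$. Call $v_\ell$ its *top*. Put $\delta_C=4K^2r_C/n$, which is less than $1/12$, and assign Bernoulli means

$$\mu_{v_1}=\frac12,\qquad\mu_{v_k}=\frac12+\delta_C+\frac{(k-2)\delta_C}{K}\quad(2\le k\le\ell).$$

Every other action $v$ has mean $1/2-d(v)/(2K)$, where $d(v)<K$ is its distance in $G$ to the union of the chosen cycles.

An action on $C$ other than the top is worse than its successor by at least $\delta_C/K$. Its expected number of plays is therefore at most $Kr_C/\delta_C=n/(4K)$. An action off the cycles has an edge of $G$ to an action that is better by at least $1/(2K)$. Its expected number of plays is at most $2Kn/(48K^2)\le n/(4K)$.

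The tops therefore share at least $n/2$ expected plays. Fix a chosen cycle $C$ whose top has $N_{v_\ell}\ge n/K$, and write $\delta=\delta_C$.

Form a second environment by raising the mean of $v_1$ to $1/2+3\delta$. This exceeds the mean of the top by at least $\delta$. The regret on $f$ in the first environment and on $e$ in the second give

$$N_{v_1}\le\frac{r_f}{\delta}\qquad\text{and}\qquad N'_{v_\ell}\le\frac{r_e}\delta.$$

Thus $N_{v_\ell}/N'_{v_\ell}\ge4Kr_C/r_e\ge8r_C/r_e$. Since $\log8>2$, Lemma 1 with $m=n$ and $\varepsilon=3\delta$ yields

$$27\,\delta\, r_f\ \ge\ \frac1K\left(1+\log\frac{r_C}{r_e}\right).$$

Consequently

$$B_fB_C\ \ge\ 108K^3r_fr_C\ \ge\ n\left(1+\log\frac{B_C}{B_e}\right),$$

contradicting the choice of $e$ and $f$. ∎

For a ranking, an adversary can make the learner pay for this test $K-2$ times on the same edge, by presenting a fresh top each time.

*Proof of the lower bounds in Theorem 4.* Take $c=2^{-17}$. Let $d=1$ in the stochastic case and $d=K-2$ in the adversarial case. Suppose that, in the setting considered, the worst-case regret on $(j,i)$ is at most $b$ for $j>i$ and at most $a$ for $j<i$. Put

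$$a'=\max\{a,d^2b\},\qquad\delta=128a'/n.$$

Note that $d^2b\le c^2n$. If $\delta>1/32$, it follows that $a=a'=\Omega(n)$ and we are done. So assume $\delta\le1/32$.

*The environment.* Divide time into $d$ blocks of length $m=\lfloor n/d\rfloor\ge n/(2d)$, indexed by $k=3,\dots,d+2$. In block $k$ use independent Bernoulli rewards with

$$\mu_2=\tfrac12,\qquad\mu_1=\tfrac12+\delta,\qquad\mu_j=\tfrac12+2\delta\ \ (k<j\le d+2),\qquad\mu_k=\tfrac12+3\delta,$$

and all other means zero. In any leftover rounds all means are equal. For $d=1$ this environment is stochastic. In the adversarial case the regret bounds hold at the end of every block, because the adversary could equalise the means from then on.

*Action $k$ is played often in block $k$.* Let $N^k_j$ be the expected number of plays of $j$ in block $k$.

- The edges $(1,d+2)$ and $(2,1)$ give $\sum_kN^k_1\le a/\delta$ and $\sum_kN_2^k\le b/\delta$.
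- For $k<j\le d+2$, actions $j$ and $k$ have equal means before block $k$. So the edge $(j,k)$ gives $N^k_j\le b/\delta$.
- For $j\ge3$, a play of $j$ contributes at least $1/2$ to the regret on $(j,1)$ when its mean is zero, and at least $-2\delta$ otherwise. Summing over $j$, the expected number of plays with mean zero is at most $2Kb+4\delta n$.

These plays and the leftover rounds total at most $3n/128+n/8+3Kb\le n/2$. Hence $\sum_kN^k_k\ge md/2$, and at least $d/3$ blocks have $N_k^k\ge m/4$.

*Each such block requires samples of action $2$.* Fix such a block $k$, and raise the mean of action $2$ to $1/2+4\delta$ in that block only. Let $N'$ be the new expected number of plays of $k$ in block $k$. The edge $(k,2)$ gives

$$\delta N'-2\delta\sum_{l<k}N^l_k\le b,$$

so $N'\le2db/\delta$. Writing $y=a'/(d^2b)\ge1$, we obtain $N_k^k/N'\ge8y$. Lemma 1 now gives $48\delta^2N_2^k\ge(1+\log y)/4$.

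Summing over these blocks and using $\sum_kN_2^k\le b/\delta$,

$$2^{17}a'b\ \ge\ nd\,(1+\log y).$$

In particular $y\ge n/(2^{17}db^2)\ge\sqrt n/b>1$. Therefore $a=a'$, and $a\ge2^{-18}(nd/b)\log(n/b^2)$. ∎

## 5 Upper Bounds

Let $B\in\mathcal M$, let $S$ be as in the definition, and let $E$ be the set of edges inside $S$ with budget below $n$. Passing to a terminal component, we may assume that $(S,E)$ is strongly connected. The algorithm plays only in $S$, so the bound is immediate for edges outside $E$. If $S$ is a single action there is nothing more to prove.

As is usual for internal regret, we play the stationary distribution of a Markov chain whose rates are the gradient of a potential (Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2003). What is new is the choice of rates. For $e\in E$ let $\mathcal U_e=\{B_f:f\in E,\ B_f\ge B_e\}$, and for $D\ge B_e$ define

$$w_e(D)=\max_{u\in\mathcal U_e}\ \frac{\min\{1,\,u/D\}}{D\,\bigl(1+\log(u/B_e)\bigr)}.$$

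Each term decays like the log-barrier weight $1/D$ (Foster et al., 2016) up to scale $u$. Beyond that it decays like the INF weight $1/D^2$ (Audibert and Bubeck, 2009). The constant that makes it integrate to one is exactly the logarithmic factor in (1).

> **Algorithm 1: Unbalanced regret matching**
>
> 1. **Input:** $S$, $E$ and $B$. Set $X_e=0$ for all $e\in E$.
> 2. **For** $t=1,\dots,n$:
>    - Set $D_e=B_e+\max\{0,-X_e\}$ for all $e\in E$.
>    - Let $p$ be the stationary distribution of the continuous-time chain on $S$ with rate $w_e(D_e)$ on each $e\in E$.
>    - Play $I_t\sim p$ and set $\hat\ell_a=(1-g_{a,t})\mathbb 1\{I_t=a\}/p_a$ for $a\in S$.
>    - Add $p_j(\hat\ell_j-\hat\ell_i)$ to $X_{ji}$ for all $(j,i)\in E$.

Strong connectivity ensures that $p$ is unique and positive.

**Theorem 6.** *If $B\in\mathcal M$, then Algorithm 1 satisfies $\bar R^\pi\le13K^4B$.*

The proof rests on two lemmas. The first concerns the potential

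$$\phi_e(x)=\int_{-\infty}^xw_e(D(y))\,dy,\qquad\text{where }D(y)=B_e+\max\{0,-y\}.$$

**Lemma 7.** *We have $w_e\le1/B_e$, $\phi_e(0)\le K^2$ and $\phi_e(x)\ge\max\{0,x/B_e\}$. Moreover, for all $x\in\mathbb R$ and $z\le1$, with $D=D(x)$,*

$$\phi_e(x+z)\le\phi_e(x)+w_e(D)\,z+\frac{8w_e(D)}{D}\,z^2.$$

*Proof.* The function $w_e$ is positive and decreasing, with $w_e(B_e)=1/B_e$. Each of the at most $K^2$ terms in its definition has integral one over $[B_e,\infty)$. This proves the first three claims.

Next, $w_e$ is Lipschitz and $D^2w_e(D)$ is nondecreasing. Hence $\phi_e''(y)\le2w_e(D(y))/D(y)$ almost everywhere. If $y\le x+1$, then $D(y)\ge\max\{1,D-1\}\ge D/2$, and so $w_e(D(y))\le4w_e(D)$. Thus $\phi_e''\le16w_e(D)/D$ almost everywhere on $(-\infty,x+1]$. Integrating twice gives the last claim. ∎

The variance of the update on $(j,i)$ involves the ratio $p_j/p_i$, which can be very large. The second lemma charges this ratio to the next edge on a cycle.

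**Lemma 8.** *In any round, let $F_e=p_jw_e(D_e)$ for $e=(j,i)$. Then*

$$\sum_{e=(j,i)\in E}\frac{F_e}{D_e}\left(1+\frac{p_j}{p_i}\right)\le\frac{2K^2+K^4}{n}.$$

*Proof.* By stationarity $F$ is a circulation. It therefore decomposes as $F_e=\sum_{C\ni e}\lambda_C$, with weights $\lambda_C\ge0$ on the cycles of $(S,E)$. Put $M_e=\sum_{C\ni e}\lambda_CB_C$. Then

$$\sum_eM_e\ \overset{(a)}\le\ K\sum_C\lambda_CB_C\ \overset{(b)}\le\ K\sum_eF_eB_e\ \overset{(c)}\le\ K\sum_{(j,i)\in E}p_j\ \le\ K^2,\tag{3}$$

where (a) holds because cycles have at most $K$ edges, (b) because $B_C\le\sum_{e\in C}B_e$, and (c) because $w_e\le1/B_e$.

Fix $e=(j,i)$. Affordability gives $1/B_e\le B_C/n$ for every $C\ni e$, so

$$F_e/D_e\le F_e/B_e\le M_e/n.\tag{4}$$

Fewer than $K$ edges can follow $e$. Hence there is an edge $f=(i,k)$ such that the cycles containing both $e$ and $f$ have total weight at least $F_e/K$. Let $u\in\mathcal U_e$ be the smallest value of $B_C$ among these cycles, and let $\Lambda=1+\log(u/B_e)$. By the choice of $f$, the choice of $u$, and (1), respectively,

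$$F_e\le KF_f\le\frac{Kp_i}{B_f},\qquad uF_e\le KM_e,\qquad\frac1{B_f}\le\frac u{n\Lambda}.$$

The first and third of these give

$$\frac{F_e\,p_j}{D_e\,p_i}\le\frac Kn\cdot\frac{u\,p_j}{\Lambda D_e}.$$

If $D_e\ge u$, the right side is at most $Kp_j/n$. If $D_e<u$, then $w_e(D_e)\ge1/(\Lambda D_e)$, so the right side is at most $KuF_e/n\le K^2M_e/n$. In either case

$$\frac{F_e\,p_j}{D_e\,p_i}\le\frac{Kp_j+K^2M_e}{n}.\tag{5}$$

Summing (4) and (5) over $e$ and applying (3) proves the lemma. ∎

*Proof of Theorem 6.* Let $\Phi=\sum_{e\in E}\phi_e(X_e)$, which is initially at most $K^4$. By induction on the round, each $X_e$ is bounded and $p$ is bounded away from zero, so the expectations below exist.

Fix a round $t$, and let $\mathbb E_t$ denote expectation given the past and $g_t$. The increment $z_e$ of $X_e$, for $e=(j,i)$, satisfies

$$z_e\le1,\qquad\mathbb E_tz_e=p_j(g_{i,t}-g_{j,t}),\qquad\mathbb E_tz_e^2\le p_j\left(1+\frac{p_j}{p_i}\right).$$

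By Lemma 7, the conditional expected increase of $\Phi$ is at most

$$\sum_{e=(j,i)}F_e\,(g_{i,t}-g_{j,t})\ +\ 8\sum_{e=(j,i)}\frac{F_e}{D_e}\left(1+\frac{p_j}{p_i}\right).$$

The first sum vanishes because $F$ is a circulation. By Lemma 8 and $K\ge2$, the second term is at most $12K^4/n$. So $\mathbb E\Phi\le13K^4$ after $n$ rounds.

The expected regret on $e$ equals the final value of $\mathbb EX_e$. By Lemma 7 this is at most $B_e\,\mathbb E\Phi\le13K^4B_e$. ∎

### On Stochastic Rewards

Proposition 3 suggests subtracting a handicap from each index, as unbalanced MOSS does (Lattimore, 2015). But handicaps accumulate along a chain of preferences, which costs a factor of $K$. Instead we round the indices to a randomly shifted grid and use the preferences only to break ties. Randomly shifted grids are familiar from geometric approximation (Arora, 1998) and replicable learning (Impagliazzo et al., 2022).

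Suppose $B$ satisfies (2). For $s\ge0$ let $h_s=2^s/\sqrt n$, and let $G_s$ be the graph of edges with $B_e<nh_s$. By (2), $G_0$ is acyclic. Choose $\sigma$ so that $G_\sigma$ is complete.

Give the components of each $G_s$ distinct numbers, so that edges between components lead from smaller numbers to larger ones. Let $\rho_s(j)$ be the number of the component containing $j$.

> **Algorithm 2: Rounded indices**
>
> 1. Draw $\xi$ uniformly from $[0,h_\sigma)$ and write $[x]_s=\lfloor(x+\xi)/h_s\rfloor$.
> 2. Play each action once, stopping if the horizon is reached.
> 3. In each later round $t$, let $U_j=U_{j,T_j(t-1)}$ and play the action $j$ with the lexicographically largest vector
> $$\bigl([U_j]_{\sigma-1},\ \rho_{\sigma-1}(j),\ \dots,\ [U_j]_0,\ \rho_0(j)\bigr).$$

Define $\psi(x)=x\,(2+\log_+(n/x^2))$. This function is nondecreasing and satisfies $\psi(2x)\le2\psi(x)$.

**Theorem 9.** *If $B$ has entries at least $1$ and satisfies (2), then Algorithm 2 satisfies $R_e^\pi=O(\psi(B_e))$ for every edge $e$.*

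The proof is in Appendix A. Only budgets below $\sqrt n$ are inflated by a logarithm, and nothing depends on $K$. The theorem applies to any $B\in\mathcal M$ after restricting play to $S$, since cycles with $B_C\ge n$ satisfy (2) automatically.

*Proof of the upper bound in Theorem 4.* Let $L=\log(n/b^2)\ge1$ and $b'=b/(\gamma L)$, where $\gamma$ is a large universal constant. If $b'<1$, then $nL/b>n/\gamma$, and it suffices to play action $1$ throughout.

Otherwise, set $B_{ji}=b'$ for $j>i$ and $B_{ji}=n/b'$ for $j<i$. Every cycle contains an edge of the second kind, so (2) holds. Moreover,

$$\psi(b')=\frac{2+L+2\log(\gamma L)}{\gamma L}\,b\qquad\text{and}\qquad\psi(n/b')=\frac{2\gamma nL}b.$$

The coefficient of $b$ tends to zero as $\gamma\to\infty$, uniformly in $L\ge1$. The result follows from Theorem 9. ∎

### A Note on Constants

No set can describe both frontiers up to universal constants. Suppose the main theorem held for some set, with factors $c_1(K)$ and $c_2(K)$ in place of $48K^2$ and $13K^4$. Apply it to the ranking strategy above with $b=n^{1/4}$, and let $n\to\infty$. This gives $\bar P(2c_1c_2b)=O(c_1c_2P(b))$. Theorem 4 then forces $c_1c_2=\Omega(\sqrt K)$.

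For stochastic rewards there is a large class of matrices on which $K$ disappears from both sides. Call $B$ *transitive* if $B_{jk}\le\max\{B_{ji},B_{ik}\}$ for all distinct $i,j,k$. Then $B_{ij}\le B_C$ whenever $(j,i)\in C$. So Theorem 9 applies as soon as $B_{ij}B_{ji}\ge n$ for every pair.

Conversely, suppose $R^\pi\le B$ and all budgets lie in $[1,n/(64K)]$. Take a pair with $B_{ij}\le B_{ji}$ and put $\delta=16B_{ji}/n$. With $\mu_i=1/2$, $\mu_j=1/2+\delta$ and all other means zero, we have $N_i\le B_{ij}/\delta$ and $N_j\ge n/2$. Raising $\mu_i$ by $2\delta$ gives $N_j'\le n/16$. Lemma 1 then shows that $384B_{ij}B_{ji}\ge n$.

## 6 Discussion

A bandit can have only one favourite comparator, but it can respect any acyclic system of pairwise preferences. For a fixed number of actions, the price is decided one cycle at a time by inequality (1). Consecutive preferences cost a logarithm that does not appear with two actions. Long rankings cost no more per pair than short ones when rewards are stochastic, but an adversary can charge for every action.

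The exact dependence on $K$ remains open for general matrices. For adversarial rankings we have not shown that the factor $K$ in Theorem 4 is sufficient. It would also be interesting to give a budget to every map from actions to actions. Gains on one edge could then offset losses on another, and cycles may no longer be the only obstruction.

## A Proof of Theorem 9

Fix $e=(j,i)$ with $\Delta=\mu_i-\mu_j>0$, and write $Z=Z_i$ and $\nu=\nu_j$. The variables $Z$ and $\xi$ and the reward sequence of $j$ are independent. The function $\nu$ is nonincreasing and at most $n$ on all of $\mathbb R$. Integrating the bounds of Lemma 2 gives, for $y>0$,

$$\mathbb E[Z\,\mathbb 1\{Z\ge y\}]\le\frac{40}{ny},\qquad\int_y^\infty\nu\le\frac{24(3+\log_+(ny^2))}{y},\qquad\int_0^\infty\nu\le73\sqrt n.\tag{6}$$

Let $s$ be the largest level with $\rho_s(j)\ne\rho_s(i)$. It exists because $G_0$ is acyclic, and $s<\sigma$. Put $h=h_s$.

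Suppose $j$ is played in step 3. The first coordinate at which the vectors of $j$ and $i$ differ is either $\rho_s$ or a rounded index at some level $s'\ge s$. Since $[x]_{s'}$ is a nondecreasing function of $[x]_s$,

$$[U_j]_s\ge[U_i]_s,\quad\text{with strict inequality if }\rho_s(j)<\rho_s(i).\tag{7}$$

Also $U_i\ge\mu_i-Z$ in every such round.

**Case 1: $B_e\ge nh$.** If $\Delta\le4h$, the regret on $e$ is at most $4B_e$. Suppose $\Delta>4h$. On the event $Z<\Delta/2$, inequality (7) shows that $j$ is played in step 3 only when

$$U_j>U_i-h\ge\mu_j+\Delta/4.$$

Hence, by Lemma 2,

$$\Delta\,\mathbb ET_j(n)\le1+n\Delta\,\mathbb P\{Z\ge\Delta/2\}+\Delta\,\nu(\Delta/4)\le1+\frac{80}\Delta+96\,\psi(4/\Delta).$$

Since $4/\Delta<1/h\le\sqrt n\le B_e$, this is $O(\psi(B_e))$.

**Case 2: $B_e<nh$.** Now $e$ is an edge of $G_s$, so $\rho_s(j)<\rho_s(i)$ and (7) is strict. Actions $i$ and $j$ share a component of $G_{s+1}$, so $e$ lies on a cycle with $B_C<2nh$. By (2), $1/h<2B_e$. It therefore suffices to bound the regret by $1+O(\psi(1/h))$.

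Let $V$ be the distance from $\mu_i-Z$ to the first point strictly above it at which $[\,\cdot\,]_s$ jumps. Given all the reward sequences, $V$ is uniform on $(0,h]$. By (7), $j$ is played in step 3 only when $U_j\ge\mu_i-Z+V$. Therefore

$$\Delta\,\mathbb ET_j(n)\le1+\frac\Delta h\,\mathbb E\int_{\Delta-Z}^{\Delta-Z+h}\nu(x)\,dx.$$

On the event $Z\ge\Delta/2$ the integral is at most $nZ+73\sqrt n$. This event has probability at most $\min\{1,80/(n\Delta^2)\}\le\sqrt{80/n}/\Delta$. By (6), its contribution is $O(1/h)$.

The event $Z<\Delta/2$ contributes at most $\frac\Delta h\int_{\Delta/2}^{\Delta/2+h}\nu$. If $\Delta\le2h$, then by (6) this is at most

$$\frac{48\,(3+\log_+(nh^2))}{h}=O(\psi(1/h)).$$

If $\Delta>2h$, it is at most $\Delta\,\nu(\Delta/2)\le48\,\psi(2/\Delta)\le48\,\psi(1/h)$. ∎

## B KL Techniques

We prove Lemma 1 by the method of Garivier et al. (2019). Let $\operatorname{kl}$ denote the relative entropy between Bernoulli distributions. By the chain rule, the relative entropy between the two laws of the observed history is

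$$N_i\operatorname{kl}\left(\tfrac12,\tfrac12+\varepsilon\right)=-\tfrac12N_i\log(1-4\varepsilon^2)\le3\varepsilon^2N_i.$$

Choose a round of the block uniformly and independently of the history. The event that $j$ is played in it has probability $x=N_j/m$ in the first environment and $x'=N'_j/m$ in the second. By data processing, the relative entropy above is at least

$$\operatorname{kl}(x,x')\ge x\log\frac x{x'}+(1-x)\log(1-x)\ge x\log\frac x{x'}-x.\qquad∎$$

## C Concentration

The first bound in Lemma 2 is Lemma 4 of Lattimore (2015), with his parameter $n_i$ equal to $n$. It holds for all $1$-subgaussian noise.

For the second bound, if $nx^2<1$ then $\nu_j(x)\le n\le1/x^2$. Otherwise let $m_0=16(1+\log(nx^2))/x^2$. For $m>m_0$ the square root in $U_{j,m}$ is at most $x/2$. The subgaussian tail bound then gives

$$\nu_j(x)\le m_0+\sum_{m\ge1}\exp(-mx^2/8)\le m_0+\frac8{x^2}\le\frac{24\,(1+\log(nx^2))}{x^2}.\qquad∎$$
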